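# Who Sets the One Price? The Marginal Worker in Random Assignment Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large random assignment game all workers earn nearly the same salary. We ask who determines it. Consider a balanced market at the firm-optimal core allocation, with i.i.d. productivities that have a continuous positive density on $[0,1]$. We show that a single worker determines the sum of salaries up to a vanishing error, and that she is the one left unemployed by the closure of almost any firm. If a worker's quality is the value of her best match, this worker is the worst one with limiting probability $\frac{4\pi}{3\sqrt3}-2\approx0.418$. The $R^2$ of the sum of salaries on the worst quality tends to $4/9$, and in the limit no function of all the workers' qualities explains half of the variance. These distributions are a borderline case. With one extra worker, the unemployed worker is with high probability the worst one if the density blows up like a power at its supremum. Her rank diverges if the density vanishes there like a power, or if productivities are exponential, Weibull or Pareto.

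## 1 Introduction

In a market for a homogeneous good, the price is set by the marginal trader, who can be found by sorting traders by their valuations. A market in which every pair has its own productivity comes with no such order. Even so, Hassidim and Romm (2014) showed that it obeys an approximate law of one price when productivities are i.i.d. with a continuous positive density on $[0,1]$. This paper asks whether such a market also has a marginal worker, and if so, who she is.

The question comes from an experiment in their paper. They define a worker's quality as her highest productivity, and regress the sum of firm-optimal salaries on the quality of the worst worker. With 100 agents on each side they find $R^2=0.48$, while the worst firm appears to matter very little. They conjecture that the $\log n$ worst workers have a large effect. The experiment cannot tell whether the $R^2$ is on its way to one, to zero, or to something in between.

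Our main result, for balanced markets under their assumptions, is that there is a marginal worker. With high probability, closing almost any firm puts the same worker out of work, and her average contribution determines the sum of firm-optimal salaries up to $o(1)$. We also obtain the limiting conditional law of that sum given the qualities of all workers.

This law accounts for the experiment. The $R^2$ tends to $4/9$, and the worst firm is asymptotically independent of the sum of salaries. The marginal worker is the worst worker with limiting probability $0.418\ldots$, and she is among the $\log n$ worst with high probability, which confirms one reading of the conjecture. However, the qualities of those workers, and even of all workers together, explain less than 49% of the variance in the limit.

The appearance of constants strictly between zero and one is tied to the assumption on the density. In a market with one extra worker, we show that the probability that the worst worker is unemployed tends to one if the density blows up like a power at the top. It tends to zero for a class that includes densities vanishing like a power, as well as the unbounded distributions that Hassidim and Romm simulate.

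Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states and proves the main theorem. Section 5 derives the constants, Section 6 treats other distributions, and Section 7 concludes.

## 2 Related Work

The core of the assignment game was described by Shapley and Shubik (1971), who also discuss the marginal pairs of Böhm-Bawerk's horse market. For random productivities, Hassidim and Romm (2014) bound payoff differences by $O(\log^2n/n)$, and give the order $\log n$ for the expected sum of firm-optimal salaries in the uniform case. Frieze and Sorkin (2007) bound the dual variables of the uniform assignment problem by $O(\log n/n)$. Kanoria, Saban and Sethuraman (2014) study the size of the core in a model with types, and Ashlagi, Kanoria and Leshno (2017) study one extra agent in markets without transfers.

The closest results concern the random assignment problem. Aldous (2001) proved the $\pi^2/6$ limit through a recursion solved by the logistic law, and showed that nearly optimal matchings are close to the optimal one. Nair, Prabhakar and Sharma (2005) found the exact law of the cost differences caused by deleting one agent, for exponential costs. Mordant (2026) derives the law of a dual solution anchored at a uniformly random agent, and uses it to prove a central limit theorem for the optimal cost. Wu (2026) shows that the least envy-eliminating subsidy, a different normalization of the dual, is $\frac12\log n+O_p(1)$ in a square uniform market. To our knowledge, the identity of the marginal worker and the joint law of salaries and qualities have not been determined before.

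We borrow several ideas. Claim 2 is an instance of the exchangeability argument of Campi and Garatti (2008) for programs with random constraints. Claim 3 refines the expander argument of Hassidim and Romm. Claim 6 is a finite-market relative of the endogeny theorem of Bandyopadhyay (2011). The bivariate law in Section 5 is the "mixed model" of extreme value theory, whose correlation is known (see Tawn, 1988).

## 3 Model and Notation

There are $n$ firms, indexed by $i$, and $n$ workers, indexed by $j$. The productivities $\alpha_{ij}$ are i.i.d. with cdf $G$. Unless stated otherwise, $G$ has a continuous, strictly positive density $g$ on $[0,1]$. We write "whp" for "with probability tending to one".

Let $V$ be the value of an optimal matching. Let $V_{-i}$ be the value without firm $i$, and $V_{-ij}$ the value without firm $i$ and worker $j$. A **core allocation** consists of profits $u\ge0$ and salaries $v\geq0$ with $u_i+v_j\ge\alpha_{ij}$ and total $V$. In the firm-optimal one, $u_i=V-V_{-i}$ (Demange, 1982; Leonard, 1983) and some salary is zero. From now on $(u,v)$ is this allocation, and $S_n=\sum_jv_j$.

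The **quality** of worker $j$ is $Q_j=\max_i\alpha_{ij}$, and her **index** is $t_j=nG(Q_j)^n$. The indices are i.i.d. uniform on $[0,n]$. Workers are ranked by quality, with rank 1 for the worst, and $\mathcal Q$ is the $\sigma$-field generated by all qualities. The **effective quality** of $j$ is
$$Z_j=\frac1n\sum_i\,(V-V_{-ij}),$$
the value lost when she leaves together with a random firm. The **marginal worker** $j^*$ is the minimizer of $Z_j$.

Define $q_n$ by $G(q_n)^n=1/n$, and put
$$b_n=ng(1)(1-q_n),\qquad \xi_n=g(1)S_n-b_n+\frac{\pi^2}6 .$$
Then $b_n\sim\log n$, and $b_n=\log n+o(1)$ for the uniform distribution. For $y\in\mathbb R^n$ we write $\langle y\rangle=\frac1n\sum_iy_i$ and $\|y\|=\langle|y|\rangle$.

We use two published results on matrices of i.i.d. exponential costs with mean $n$.

**(A)** (Aldous, 2001, Theorems 1 and 4.) In an $n\times n$ matrix, the expected minimum cost of a perfect matching is $(\pi^2/6+o(1))n$. For each $\delta\in(0,1)$ there is $\varepsilon>0$ with the following property. Perfect matchings, chosen as functions of the costs, that differ from the optimal one in at least $\delta n$ pairs in expectation have expected cost at least $(\pi^2/6+\varepsilon-o(1))n$.

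Let $\delta_n\to0$, and consider the matchings that cost at most $\delta_nn$ more than the optimum. Applying (A) to the farthest of them shows that all of them differ from the optimum in $o_p(n)$ pairs.

**(B)** (Nair, Prabhakar and Sharma, 2005.) In an $n\times(n-1)$ matrix, delete each row in turn, and sort the $n$ resulting minimum costs. The consecutive gaps are independent exponentials, and the $l$-th has mean $\frac{n}{l(n-l)}$.

## 4 The marginal worker

**Theorem 1.** *In a balanced market with a continuous, strictly positive density on $[0,1]$, the following hold as $n\to\infty$.*

1. *The fraction of firms whose closure leaves $j^*$ unemployed tends to $1$ in probability.*
2. $S_n=n(1-Z_{j^*})-\dfrac{\pi^2}{6g(1)}+o_p(1)$.
3. *For every $x\in\mathbb R$,*
$$\mathbb P(\xi_n\le x\mid\mathcal Q)-\prod_{j=1}^n\left(1-\frac1{(1+t_je^x)^2}\right)\longrightarrow0\quad\text{in probability.}$$

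The average profit is at most $Z_j$ for every $j$. We will show that the average profit and $\min_jZ_j$ have the same limit law, which forces them to be close. The main step is to prove that the few worst workers, although they move the level of profits, all face the same *relative* profits.

We begin with the level. The first claim needs no assumption on densities.

**Claim 2.** *Suppose that the $\alpha_{ij}$ are independent and positive, and that those of firm $i$ have a continuous cdf $G_i$. Then $\prod_iG_i(u_i)$ is distributed as the minimum of $n$ independent $U[0,1]$ variables.*

*Proof.* Add $\ell$ new independent workers. Optimal matchings are almost surely unique. If $\alpha_{iw}\le u_i$ for every firm $i$ and new worker $w$, then paying the new workers zero gives a core allocation, so none is hired. If some $\alpha_{iw}>u_i$, then $\alpha_{iw}+V_{-i}>V$, so some new worker is hired. By symmetry the hired set is uniform among the sets of $n$ workers. Hence $\mathbb E\big[(\prod_iG_i(u_i))^\ell\big]=\binom{n+\ell}{\ell}^{-1}$. These are the moments of the stated minimum. ∎

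Put $\omega_n=n\prod_iG(u_i)$. It converges in law to a standard exponential, and each moment of $\omega_n$ and of $|\log\omega_n|$ is bounded in $n$.

It is convenient to work with the costs $c_{ij}=ng(1)(1-\alpha_{ij})$, with firms as rows. Define $h=h_n$ by $\mathbb P(c_{ij}>x)=e^{-h(x)/n}$. Then $h(c_{ij})$ is exponential with mean $n$, $h$ vanishes on the negative axis, and
$$h(b_n)=\log n,\qquad \varepsilon_n:=\sup_{0<x\le\sqrt n}|h'(x)-1|\to0. \tag{1}$$

For any square cost matrix, let $C$ be the minimum cost of a perfect matching, and $D_{ij}$ the minimum cost without row $i$ and column $j$. A **dual pair** is a pair of vectors $(y,p)$ with $y_i-p_j\le c_{ij}$ and equality on an optimal matching. The firm-optimal allocation gives a dual pair $(a,p)$ with $\min_jp_j=0$ and $a_i=C-\min_jD_{ij}$. Define
$$Y^j_i=\langle D_{\cdot j}\rangle-D_{ij},\qquad X_j=C-\langle D_{\cdot j}\rangle .$$
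The vector $Y^j$ has mean zero and does not depend on column $j$. Since $C=\min_i(c_{ij}+D_{ij})$,
$$X_j=\min_i\,(c_{ij}-Y^j_i),\qquad a_i=\max_j\,(X_j+Y^j_i). \tag{2}$$
The minimum is attained by the employer of $j$, and the maximum by the worker left unemployed when $i$ closes. In our market,
$$a_i=ng(1)(1-u_i),\qquad X_j=ng(1)(1-Z_j),\qquad g(1)S_n=\langle a\rangle-C/n. \tag{3}$$

The vector $(X_j+Y^j_i)_i$ also belongs to a dual pair. To see this, add a large constant $M$ to column $j$. This turns $a_i$ into $C+M-D_{ij}$, and we can then subtract $M$ from all coordinates of the dual pair other than $p_j$.

Given a constant $K$, put $z_r=K\log(en/r)$. Call a nonnegative matrix **good** if, for every $r\le n/3$, each set of $r$ rows has entries of size at most $z_r$ in more than $2r$ columns, and the same holds with rows and columns exchanged.

**Claim 3.** *For every $A$ there is $K$ such that $c$ and $h(c)$ are good with probability $1-O(n^{-A})$. There is $K'=K'(K)$ such that, in a good matrix with $n$ large:*

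1. *every dual pair satisfies $\langle(y-\langle y\rangle)^2\rangle\le K'$ and $\max y-\min y\le K'\log^2n$;*
2. *the $a_i$ and the entries of the optimal matching lie in $[0,K'\log^2n]$;*
3. *every matching that is not perfect has an augmenting path of length at most $K'\log n$ whose new entries are at most $z_1$.*

*Proof.* A failure at $r$ gives an $r\times(n-2r)$ submatrix, or its transpose, with all entries above $z_r$. Since $h(z_r)\ge z_r/2$, this has probability at most
$$2\binom nr\binom n{2r}e^{-rz_r/6}\le2\,(en/r)^{(3-K/6)r}.$$
As $(en/r)^r\ge n$, the sum over $r$ is $O(n^{-A})$ for large $K$.

Let $y_{(r)}$ be the $r$-th largest coordinate of $y$. The top $r$ rows reach more than $2r$ columns through entries at most $z_r$, and each such column has $p_j\ge y_{(r)}-z_r$. The row matched to it has $y_i\ge p_j$. Therefore $y_{(2r+1)}\ge y_{(r)}-z_r$. Doubling up to $\lfloor n/3\rfloor$ and taking one more step passes the median. So $y_{(r)}$ exceeds the median by $O(\log^2(en/r))$.

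The same bound holds for the $r$-th smallest coordinate, by expanding from the columns matched to the bottom $r$ rows. Since $\frac1n\sum_r\log^4(en/r)$ is bounded, part 1 follows.

Every column has an entry at most $z_1$, so $p_j\ge\min y-z_1$ for all $j$. Together with part 1, this bounds the matched entries $y_i-p_j$. It also bounds the $a_i$, because in that dual pair some $p_j$ is zero.

For part 3, direct the entries of size at most $z_1$ from rows to columns, and the matched pairs from columns to rows. Search forward from a free row and backward from a free column. Unless a search finds an augmenting path, the number of columns it reaches doubles at each step until it exceeds $n/2$. The two searches then meet. ∎

We take $A=10$ unless we say otherwise. Call a vector **tame** if it has mean zero and satisfies the bounds of part 1. In a good matrix every $Y^j$ is tame.

**Claim 4.** *Both $\langle a\rangle-b_n+\log\omega_n$ and $\xi_n+\log\omega_n$ tend to $0$ in $L^2$.*

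*Proof.* We have $-\log\omega_n=\langle h(a)\rangle-h(b_n)$. If $c$ is good, (1) gives
$$|\langle a\rangle-b_n+\log\omega_n|\le\varepsilon_n\|a-b_n\|\le\varepsilon_n\big(\sqrt{K'}+|\langle a\rangle-b_n|\big).$$
The left side is therefore at most $2\varepsilon_n(\sqrt{K'}+|\log\omega_n|)$. The event that $c$ is not good contributes $o(1)$, since $0\le a_i\le ng(1)$.

By (3), it remains to show that $C/n\to\pi^2/6$ in $L^2$. When $c$ and $h(c)$ are both good, their minimum costs differ by a factor $1+O(\varepsilon_n)$, by Claim 3(2). Both costs have $L^2$ norm $O(n^2)$, so (A) gives $\mathbb EC/n\to\pi^2/6$. Since $C-a_i$ does not depend on row $i$, the Efron–Stein inequality gives $\operatorname{Var}C\le\sum_i\mathbb Ea_i^2=O(n\log^4n)$. ∎

The next claim says that the choices of a new worker reveal relative profits.

**Claim 5.** *Let $y,y'$ be random vectors that are tame whp, and let $(c_i)$ be an independent column of costs. If the minimizers of $c_i-y_i$ and of $h(c_i)-y_i'$ coincide whp, then $\|y-y'\|\to0$ in probability.*

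*Proof.* Otherwise, along a subsequence, there are deterministic tame $y,y'$ with $\|y-y'\|\ge\delta>0$ whose minimizers coincide whp. We may assume that the empirical law of the pairs $(y_i,y_i')$ converges to some $\nu$. By the second moment bounds, the difference of the two coordinates has mean zero under $\nu$, and mean absolute value at least $\delta$. So the support of $\nu$ contains points $(w_1,w_1')$ and $(w_2,w_2')$ with $w_1'-w_2'<w_1-w_2$. Choose $x_1,x_2>1$ and $\epsilon\in(0,1)$ with
$$w_1'-w_2'+8\epsilon<x_1-x_2<w_1-w_2-8\epsilon.$$

Let $I_l$ be the set of firms with $(y_i,y_i')$ within $\epsilon$ of $(w_l,w_l')$ in both coordinates. The two sets are disjoint and have size at least $\theta n$, for a fixed $\theta>0$. Put $M=3+\max_l(x_l+|w_l|+|w_l'|)$. For $(i_1,i_2)\in I_1\times I_2$, consider the event
$$|c_{i_l}-x_l|<\epsilon\ \ (l=1,2),\qquad c_i>2(M+|y_i|+|y_i'|)\ \text{ for all other }i.$$
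For large $n$, on this event the first minimizer is $i_1$ and the second is $i_2$. The events are disjoint, and each has probability at least $(\epsilon/n)^2e^{-4(M+2\sqrt{K'})}$. Their total probability is bounded away from zero, a contradiction. ∎

Fix $\tau>0$, and call worker $j$ **weak** if $t_j\le\tau$. With $m_j=\min_ic_{ij}$ we have $h(m_j)=\log(n/t_j)$. So $j$ is weak exactly when all her costs are at least $\beta$, where
$$h(\beta)=\log(n/\tau),\qquad\beta=b_n-\log\tau+o(1).$$

For fixed $R\ge1$, let $\mathbb P_R$ be the law conditioned on the set of weak workers being $\{1,\dots,R\}$. Obtain $\hat c$ from $h(c)$ by replacing the first $R$ columns with independent exponential columns of mean $n$. Let $Y^\circ$ be the vector $Y^1$ of the matrix $\hat c$. In the next two claims $K$ may depend on $R$.

**Claim 6.** *Under $\mathbb P_R$, the vectors $Y^\circ,Y^1,\dots,Y^R$ are tame whp. The empirical law of $Y^\circ$ converges in probability to the logistic law $\Lambda(y)=1/(1+e^{-y})$, and $\|Y^j-Y^\circ\|\to0$ in probability for each $j\le R$.*

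*Proof.* It suffices to condition only on workers $1,\dots,R$ being weak, since the remaining condition has probability tending to $e^{-\tau}$. Then $\hat c$ is an i.i.d. exponential matrix.

By (B) and Chebyshev's inequality, the $x$-quantile of the numbers $D_{i1}(\hat c)$, minus their median, tends in probability to $\log\frac x{1-x}$ for each $x\in(0,1)$. The second moment bound of Claim 3 shows that their mean and median then differ by $o_p(1)$. As $\Lambda$ is symmetric, this gives the limit law of $Y^\circ$.

Fix $j\le R$ and draw a new column $(c_i)$. Let $c'$ be $c$ with column $j$ replaced by $(c_i)$. Let $\hat c'$ be $\hat c$ with column 1 replaced by $(h(c_i))$. Call the new column and the columns $R+1,\dots,n$ *shared*. The matrix $c'$ is an i.i.d. matrix conditioned on an event of probability $(\tau/n)^{R-1}$. Taking $A\geq R$ in Claim 3, both matrices are good whp, and then $Y^j$ and $Y^\circ$ are tame.

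Let $\mu,\hat\mu$ be the optimal matchings of $c',\hat c'$, with costs $C',\hat C'$. Restrict $\hat\mu$ to the shared columns, and complete it in $c'$ by $R-1$ augmenting paths from Claim 3(3). By (1) and Claim 3(2),
$$C'\le(1+o(1))\hat C'+O(\log^2n).$$
Now restrict $\mu$ to the shared columns and complete it in $\hat c'$. The result differs from $\mu$ on $O(\log n)$ shared columns, and its cost is at most
$$(1+o(1))C'+O(\log^2n)\le\hat C'+o_p(n).$$
By (A), $\mu$ and $\hat\mu$ disagree on $o_p(n)$ shared columns.

The shared columns are exchangeable, so whp $\mu$ and $\hat\mu$ give the new column to the same firm. By (2), the minimizers of $c_i-Y^j_i$ and $h(c_i)-Y^\circ_i$ coincide whp. Claim 5 finishes the proof. ∎

Put
$$s_j=e^{\,b_n-X_j},\qquad f(\sigma,t)=\Big(\frac\sigma{\sigma+t}\Big)^2.$$
The marginal worker minimizes $s_j$. Note that $\int_\tau^\infty f(\sigma,t)\,dt=\sigma^2/(\sigma+\tau)$.

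**Claim 7.** *Under $\mathbb P_R$, for all $\sigma_1,\dots,\sigma_R>0$,*
$$\mathbb P_R(s_j\ge\sigma_j\text{ for all }j\le R\mid\mathcal Q)-\prod_{j\le R}\big(1-f(\sigma_j,t_j)\big)\to0\quad\text{in probability.}$$

*Proof.* Let $x_j=b_n-\log\sigma_j$. By (2), $s_j<\sigma_j$ means that $c_{ij}>x_j+Y^j_i$ for all $i$. Let $B_j$ be the same event with $Y^\circ$ in place of $Y^j$. Column $j$ is independent of $(Y^j,Y^\circ)$, and its entries have density at most $2/n$ on $[0,\sqrt n]$. When both vectors are tame, the two events therefore differ with conditional probability at most $2\|Y^j-Y^\circ\|$. By Claim 6 we may work with the $B_j$.

Given $\mathcal Q$ and $Y^\circ$, these events are independent. The minimum $m_j$ of column $j$ lies in a uniformly random row, and the other entries are i.i.d. conditioned to exceed $m_j$. Put $w=m_j-x_j=\log(\sigma_j/t_j)+o_p(1)$. Then
$$\mathbb P_R(B_j\mid\mathcal Q,Y^\circ)=\frac1n\sum_{k}\mathbf 1\{Y^\circ_k<w\}\exp\Big(-\frac1n\sum_{i\ne k}\big(h(x_j+Y^\circ_i)-h(m_j)\big)_+\Big).$$
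By (1), Claim 6 and the second moment bound, this equals
$$\Lambda(w)\exp\Big(-\int(y-w)_+\,d\Lambda(y)\Big)+o_p(1).$$
The integral is $\log(1+e^{-w})=-\log\Lambda(w)$. So the probability is $\Lambda(w)^2+o_p(1)=f(\sigma_j,t_j)+o_p(1)$. ∎

The last two claims show that workers who are not weak can be ignored.

**Claim 8.** *For $\tau>\sigma>0$,*
$$\limsup_n\ \mathbb P(\text{some }j\text{ has }t_j>\tau\text{ and }s_j<\sigma)\le\frac{2K'\sigma}{\log(\tau/\sigma)}.$$

*Proof.* Let $x=b_n-\log\sigma$, and condition on $Y=Y^1$, which is tame with probability $1-O(n^{-10})$. Column 1 is independent of $Y$, so
$$n\,\mathbb P(X_1>x,\ m_1<\beta\mid Y)\le ne^{-\langle h(x+Y)\rangle}\,\big\langle(h(\beta)-h(x+Y))_+\big\rangle .$$
For tame $Y$, (1) gives $h(x+Y_i)\ge h(x)+Y_i-\varepsilon_n|Y_i|$, also when $x+Y_i<0$. As $\langle Y\rangle=0$, we get $ne^{-\langle h(x+Y)\rangle}\le\sigma+o(1)$. The last factor is at most $2\langle(\beta-x-Y)_+\rangle\le2K'/(x-\beta)$, and $x-\beta\to\log(\tau/\sigma)$. A union bound over workers completes the proof. ∎

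**Claim 9.** *Let $J$ be the unemployed worker in a market with $n$ firms and $n+1$ workers, and put $t_J=nG(Q_J)^n$. Let $\eta_i=-n\log G(u_i)$, computed in the balanced market of size $n$. For any continuous $G$ with $G(0)=0$, and $0<\tau<n$,*
$$\mathbb P(t_J\le\tau)=(n+1)\,\mathbb E\exp\big(-\langle\max(\eta,\log(n/\tau))\rangle\big). \tag{4}$$
*Under the assumption of Theorem 1, $t_J$ is tight.*

*Proof.* As in Claim 2, worker $n+1$ is unemployed exactly when $\alpha_{i,n+1}\le u_i$ for all $i$. Her index is at most $\tau$ exactly when $G(\alpha_{i,n+1})\le(\tau/n)^{1/n}$ for all $i$. Independence and symmetry give (4).

Since $\langle\eta\rangle=\log(n/\omega_n)$, the right side of (4) is $(1+\frac1n)\mathbb E[\omega_ne^{-L}]$, where
$$L=\big\langle(\langle\eta\rangle-\eta-\log(\tau/\omega_n))_+\big\rangle .$$
If $c$ is good, then $\eta=h(a)$ has empirical variance at most $4K'$. If also $\omega_n\le\sqrt\tau$ and $\tau>1$, it follows that $L\le8K'/\log\tau$. As $(1+\frac1n)\mathbb E\omega_n=1$,
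$$\mathbb P(t_J>\tau)\le\frac{8K'}{\log\tau}+2\,\mathbb E[\omega_n;\ \omega_n>\sqrt\tau]+o(1).$$
The second moment of $\omega_n$ is bounded, so $t_J$ is tight. ∎

*Proof of Theorem 1.* The number of weak workers is tight. Apply Claim 7 to them and Claim 8 to the others, note that $\mathbb E\sum_{t_j>\tau}f(\sigma,t_j)\le\sigma^2/(\sigma+\tau)$, and let $\tau\to\infty$. This gives
$$\mathbb P(s_{j^*}\ge\sigma\mid\mathcal Q)-\prod_{j=1}^n\big(1-f(\sigma,t_j)\big)\to0\quad\text{in }L^1. \tag{5}$$
The product has mean $\big(1-\frac1n\int_0^nf(\sigma,t)\,dt\big)^n\to e^{-\sigma}$. Hence $X_{j^*}-b_n$ converges to the standard Gumbel law. By Claim 4, so does $\langle a\rangle-b_n$, and (2) gives $\langle a\rangle\ge X_{j^*}$.

If $A_n\ge B_n$ have the same limit law, then $\mathbb E[\arctan A_n-\arctan B_n]\to0$, and tightness gives $A_n-B_n\to0$ in probability. Thus $\langle a\rangle=X_{j^*}+o_p(1)$, and by Claim 4,
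$$\xi_n=X_{j^*}-b_n+o_p(1)=-\log s_{j^*}+o_p(1).$$
By (3), this is part 2. The limit law is continuous, so the events $\{\xi_n\le x\}$ and $\{s_{j^*}\ge e^{-x}\}$ differ with vanishing probability. Part 3 now follows from (5).

For part 1, let $J$ be the worker left unemployed when firm 1 closes. By symmetry among firms, it suffices to show that $J=j^*$ whp. The value $\alpha_{1J}$ is independent of the market without firm 1, in which the lowest quality tends to 1 in probability. So whp the quality of $J$ is the same with and without firm 1, and $t_J$ is tight by Claim 9. The index $t_{j^*}$ is tight by Claim 8 and the tightness of $s_{j^*}$.

For large $\tau$, then, both workers are weak with probability close to one. By (2) it remains to show that, under $\mathbb P_R$, whp the same $j\le R$ maximizes $X_j$ and $X_j+Y^j_1$. Claim 6 and symmetry among firms give $Y^j_1=Y^\circ_1+o_p(1)$ for each $j\le R$. By Claim 7, the variables $X_j-b_n$, $j\le R$, converge jointly to independent continuous variables. Perturbing them by $o_p(1)$ therefore leaves the maximizer unchanged whp. ∎

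The marginal worker herself earns nothing whp. Indeed, if the closure of $i$ leaves $j$ unemployed, the core inequalities give $V_{-i}\le V-u_i-v_j=V_{-i}-v_j$.

## 5 Applications

Throughout this section $G$ satisfies the assumption of Theorem 1.

### 5.1 Balanced markets

**Corollary 10.** *In a balanced market under the firm-optimal core allocation:*

1. $\operatorname{Corr}(S_n,\min_jQ_j)\to-2/3$, *so the $R^2$ of the linear regression tends to $4/9$.*
2. $\operatorname{Var}\mathbb E[S_n\mid\mathcal Q]\,/\operatorname{Var}S_n$ *converges to a constant in $[4/9,\,0.49)$.*
3. *The variable $\xi_n$ is asymptotically independent of the index of the worst firm, $\min_inG(\max_j\alpha_{ij})^n$.*

*Proof.* By Claim 4, $\xi_n^2$ is uniformly integrable and $\operatorname{Var}\xi_n\to\pi^2/6$.

Suppose that standard exponentials $s,t$ satisfy $\mathbb P(s>\sigma,t>\tau)=e^{-\sigma-\tau+H(\sigma,\tau)}$, with $H$ homogeneous of degree one. Hoeffding's covariance formula, the substitution $(\sigma,\tau)=(zw,z(1-w))$ and Frullani's integral give
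$$\operatorname{Cov}(\log s,\log t)=\iint e^{-\sigma-\tau}(e^{H}-1)\frac{d\sigma\,d\tau}{\sigma\tau}=\int_0^1\frac{-\log(1-H(w,1-w))}{w(1-w)}\,dw. \tag{6}$$

For part 1, Theorem 1(3) gives
$$\mathbb P\big(e^{-\xi_n}\ge\sigma,\ \min_jt_j>\tau\big)=\Big(1-\frac\tau n-\frac1n\int_\tau^nf(\sigma,t)\,dt\Big)^n+o(1)\to\exp\Big(-\sigma-\tau+\frac{\sigma\tau}{\sigma+\tau}\Big).$$
Here $H(w,1-w)=w(1-w)$, and (6) equals
$$2\int_0^1\frac{-\log(1-w+w^2)}w\,dw=2\int_0^1\frac{\log(1+w)-\log(1+w^3)}w\,dw=\frac{\pi^2}9 .$$
Since $h(\max_jm_j)=\log(n/\min_jt_j)$, the argument of Claim 4 shows that
$$ng(1)(1-\min_jQ_j)-b_n+\log\min_jt_j\to0\quad\text{in }L^2.$$
The variable $\min_jt_j$ has the law of $\omega_n$, so second moments converge. The correlation tends to $-(\pi^2/9)/(\pi^2/6)=-2/3$.

For part 2, let $\xi_n'$ be a copy of $\xi_n$ that is conditionally independent given $\mathcal Q$. Then $\operatorname{Var}\mathbb E[\xi_n\mid\mathcal Q]=\operatorname{Cov}(\xi_n,\xi_n')$. Multiplying two products from Theorem 1(3) and taking expectations shows that this converges to (6) with
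$$H(\sigma,\sigma')=\int_0^\infty f(\sigma,t)f(\sigma',t)\,dt .$$
By Cauchy–Schwarz, $H(w,1-w)\le\sqrt{w(1-w)}/3\le1/6$. By convexity, $-\log(1-H)\le6\log(6/5)\,H$. The substitution $x=t/w$, $y=t/(1-w)$ gives
$$\int_0^1\frac{H(w,1-w)}{w(1-w)}\,dw=\int_0^\infty\!\!\int_0^\infty\frac{dx\,dy}{(1+x)^2(1+y)^2(x+y)}=\int_0^\infty\frac{x-1-\log x}{(x^2-1)^2}\,dx .$$
Averaging the last integral with its image under $x\mapsto1/x$ turns it into
$$\frac12\int_0^\infty\Big(\frac{\log x}{x^2-1}-\frac1{(1+x)^2}\Big)dx=\frac{\pi^2}8-\frac12 .$$
The limiting ratio is thus at most $6\log(6/5)\,(3/4-3/\pi^2)<0.488$. It is at least $4/9$ by part 1.

For part 3, let $N$ be the number of firms with index at most $\tau$. Condition on $r$ given firms being among them. Their productivities then have cdf $G_i=\min(G/\theta,1)$, where $\theta=(\tau/n)^{1/n}\to1$. Since $G\le G_i\le G/\theta$, Claim 2 shows that $\omega_n$ is still asymptotically standard exponential. Hence
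$$\mathbb E\Big[\binom Nr;\ \omega_n>\sigma\Big]\to\frac{\tau^r}{r!}e^{-\sigma}\quad\text{for every }r\ge0.$$
The Bonferroni inequalities give $\mathbb P(N=0,\ \omega_n>\sigma)\to e^{-\tau-\sigma}$, and Claim 4 transfers this to $\xi_n$. ∎

**Corollary 11.** *The probability that the marginal worker has rank $r$ converges to*
$$\lambda_r=\int_0^1\frac{2w(1-w)^{2r-1}}{(1-w+w^2)^r}\,dw .$$
*These numbers sum to one, and $\lambda_1=\frac{4\pi}{3\sqrt3}-2$. In particular, she is whp among the $k_n$ worst workers for any $k_n\to\infty$.*

*Proof.* By Claim 7, for each $\tau$ the points $(s_j,t_j)$ with $t_j\le\tau$ converge to the restriction of a Poisson process on $(0,\infty)^2$ with intensity $\partial_sf(s,t)=2st/(s+t)^3$. Its $s$-coordinates form a unit-rate process, so it has a point with smallest $s$. As $t_{j^*}$ is tight, the rank of $j^*$ converges in law to the $t$-rank of that point.

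A point at $(s,t)$ has the smallest $s$ with probability $e^{-s}$. Given this, the number of points with smaller $t$ is Poisson with mean $t-\int_0^tf(s,t')\,dt'=t^2/(s+t)$. With $(s,t)=(zw,z(1-w))$, the Mecke formula gives
$$\lambda_r=\int_0^1\!\!\int_0^\infty2w(1-w)\,e^{-zw-z(1-w)^2}\frac{(z(1-w)^2)^{r-1}}{(r-1)!}\,dz\,dw,$$
which is the stated integral. Summing the geometric series gives $\int_0^12(1-w)\,dw=1$. Finally, $\lambda_1=2\int_0^1\frac{dw}{1-w+w^2}-2=\frac{4\pi}{3\sqrt3}-2$. ∎

### 5.2 Unbalanced markets

**Corollary 12.** *With $n$ firms and $n+1$ workers, the probability that the unemployed worker has rank $r$ converges to $\lambda_r$. In particular, the worst worker is employed with limiting probability $3-\frac{4\pi}{3\sqrt3}\approx0.582$.*

*Proof.* Add an independent firm. By Theorem 1(1) and symmetry, the unemployed worker is whp the marginal worker of the resulting balanced market. Whp the new firm raises the quality of none of the $r$ worst workers, and it never lowers a quality. So these workers keep their ranks, and Corollary 11 applies. ∎

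## 6 Other distributions

We now drop the assumption that the density is finite and positive at the top. Let $G$ be continuous with $G(0)=0$, and put $\varphi(z)=G^{-1}(e^{-1/z})$. We say that $G$ has **tail index** $\gamma$ if, for large $z$, the function $\psi(z)=z\varphi'(z)$ is continuous, positive and regularly varying with index $\gamma$. This is a standard von Mises condition.

Exponential and Weibull distributions have $\gamma=0$, and Pareto distributions have $\gamma>0$. A distribution on $[0,1]$ whose density is continuous just below 1, with
$$g(1-x)\sim\kappa\,d\,x^{d-1}\quad(x\downarrow0), \tag{7}$$
for some $\kappa,d>0$, has $\gamma=-1/d$. The previous sections concern $d=1$.

**Theorem 13.** *Consider a market with $n$ firms and $n+1$ workers.*

1. *If (7) holds with $d<1$, then whp the unemployed worker is the worst one.*
2. *If $G$ has tail index $\gamma>-1$, then the rank of the unemployed worker tends to infinity in probability.*

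*Proof.* We use (4). The outcome is decided by the dispersion $\Delta_n=\|\eta-\langle\eta\rangle\|$.

For part 1, use the costs $c_{ij}=(\kappa n)^{1/d}(1-\alpha_{ij})$, and define $h$ and $a$ from them as before. Now $h'(x)=(1+o(1))\,d\,x^{d-1}$ uniformly on $(0,\sqrt n]$. The proof of Claim 3 applies with $z_r^{1/d}$ in place of $z_r$, and with the power $1+1/d$ of the logarithm in place of 2. So whp $\|a-\langle a\rangle\|=O(1)$ and $0\le a_i\le\sqrt n$.

On this event $\log(n/\omega_n)=\langle h(a)\rangle\le2\langle a\rangle^d$, so $\langle a\rangle\to\infty$ in probability. Also,
$$|h(a_i)-h(\langle a\rangle)|\le2\,|a_i^d-\langle a\rangle^d|\le2\langle a\rangle^{d-1}|a_i-\langle a\rangle|.$$
Hence $\Delta_n\to0$ in probability. The variable $n\exp(-\langle\max(\eta,\log(n/\tau))\rangle)$ is at most $\tau$ and equals $\min(\omega_n,\tau)e^{O(\Delta_n)}$. By (4), $\mathbb P(t_J\le\tau)\to1-e^{-\tau}$.

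Thus $t_J\ge\min_jt_j$, and the two have the same limit law. As in the proof of Theorem 1, their difference is $o_p(1)$. The gap between the two smallest indices converges to an exponential variable, so $J$ is the worst worker whp.

For part 2, we first show that $\Delta_n\to\infty$ in probability. Call a worker *undecided* if her two largest productivities differ by less than $\delta\psi(n)$. These two values are $\varphi(n/E_1)$ and $\varphi(n/E_2)$, where $(E_1,E_2)$ converges to the first two points $(\Gamma_1,\Gamma_2)$ of a unit-rate Poisson process. Their difference divided by $\psi(n)$ therefore converges in law to $\int_{1/\Gamma_2}^{1/\Gamma_1}z^{\gamma-1}dz>0$. For small fixed $\delta$, whp at most $n/20$ workers are undecided. The workers' best firms are i.i.d. uniform, so whp $(1-2/e+o(1))n>n/4$ firms are best for at least two workers.

Fix $M$, and suppose in addition that $\Delta_n\le M$ and $|\log\omega_n|\le M$. Call a firm *regular* if $|\eta_i-\log n|\le21M$. By Markov's inequality, at most $n/20$ firms are irregular. Since $u_i=\varphi(n/\eta_i)$, the profits of regular firms lie in an interval of length
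$$O\Big(\frac{\psi(n/\log n)}{\log n}\Big)=o(\psi(n)).$$
Here we used $\gamma>-1$ and Potter's bound $\psi(n/\log n)\le\psi(n)(\log n)^{-\gamma+o(1)}$.

If worker $j$ has best firm $i$ but is employed by $i'\ne i$, the core inequalities give $\alpha_{ij}-\alpha_{i'j}\le u_i-u_{i'}$. So for large $n$, either $j$ is undecided, or $i$ is irregular, or $i'$ is irregular. Choose one such worker for every firm that is best for at least two workers. The chosen workers are distinct, and so are their employers. Each alternative thus occurs at most $n/20$ times, giving $n/4\le3n/20$, a contradiction. As $M$ was arbitrary and $\log\omega_n$ is tight, $\Delta_n\to\infty$ in probability.

Finally, for any real $\ell$,
$$\langle\max(\eta,\ell)\rangle=\tfrac12(\langle\eta\rangle+\ell)+\tfrac12\|\eta-\ell\|\ge\tfrac12(\langle\eta\rangle+\ell)+\tfrac14\Delta_n .$$
By (4), $\mathbb P(t_J\le\tau)\le2\,\mathbb E\min\big(\tau,\sqrt{\omega_n\tau}\,e^{-\Delta_n/4}\big)\to0$ for every $\tau$. The $r$-th smallest index is tight for every $r$, so the rank of $J$ diverges. ∎

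## 7 Conclusion

With a continuous positive density, a large balanced assignment game resembles a market for a homogeneous good in having both one price and one marginal worker. She cannot reliably be found by sorting workers by quality. A weak worker's contribution also depends on the alternatives available to the firms that value her most, and this effect is of the same order as the differences in quality among the worst workers. Theorem 13 shows that changing the tail of the distribution makes one of the two effects dominate.

Several questions remain. Our use of (A) gives no rate of convergence, so we have no error bound for the comparison of $4/9$ with the value $0.48$ observed at $n=100$. For the distributions of Section 6 we have located the unemployed worker in the ranking, but have not found the limit law of the sum of salaries. It would also be interesting to add a common skill component to each worker's productivities, and to determine how large it must be for the least skilled worker to become the marginal one.

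## References

Aldous, D. J. 2001. The $\zeta(2)$ limit in the random assignment problem. *Random Structures & Algorithms*, 18(4), 381–418.

Ashlagi, I., Kanoria, Y., and Leshno, J. D. 2017. Unbalanced random matching markets: The stark effect of competition. *Journal of Political Economy*, 125(1), 69–98.

Bandyopadhyay, A. 2011. Endogeny for the logistic recursive distributional equation. *Zeitschrift für Analysis und ihre Anwendungen*, 30(2), 237–251.

Campi, M. C., and Garatti, S. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3), 1211–1230.

Demange, G. 1982. *Strategyproofness in the assignment market game*. Mimeo, École Polytechnique.

Frieze, A., and Sorkin, G. B. 2007. The probabilistic relationship between the assignment and asymmetric traveling salesman problems. *SIAM Journal on Computing*, 36(5), 1435–1452.

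Hassidim, A., and Romm, A. 2014. *An approximate "law of one price" in random assignment games*. arXiv:1404.6103.

Kanoria, Y., Saban, D., and Sethuraman, J. 2014. *The size of the core in assignment markets*. arXiv:1407.2576.

Leonard, H. B. 1983. Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91(3), 461–479.

Mordant, G. 2026. *A central limit theorem for the random assignment problem*. arXiv:2608.05123.

Nair, C., Prabhakar, B., and Sharma, M. 2005. Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures. *Random Structures & Algorithms*, 27(4), 413–444.

Shapley, L. S., and Shubik, M. 1971. The assignment game I: The core. *International Journal of Game Theory*, 1(1), 111–130.

Tawn, J. A. 1988. Bivariate extreme value theory: Models and estimation. *Biometrika*, 75(3), 397–415.

Wu, Z. 2026. *Asymptotic subsidies for envy-free allocation*. arXiv:2610.10272.
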